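# Weak Ties as Negative Samples: When Dimension Regularization Alone Learns a Graph at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip-gram graph embeddings attract the endpoints of edges and repel sampled pairs of nodes. Liu, Seshadri, Eliassi-Rad and Ugander proposed dropping the sampled pairs and penalizing only the mean of each embedding dimension. Their justification applies near collapse, and it leaves open what the cheaper objective learns. We answer this question for norm-bounded embeddings of random graphs with independent edges. The mean penalty turns attraction along weak ties, the edges between unlikely pairs, into repulsion. If no edge probability is below the penalty weight, the expected loss *equals* a negative-sampling loss at every embedding.

We then prove guarantees for *all local minimizers*, in a dimension that need not grow with the graph. With separate context vectors and suitable hyperparameters, they recover the logarithm of any bounded graphon to any accuracy, provided that this logarithm is integrable and the average degree diverges. With a single embedding matrix and weight decay, they recover a bounded, entrywise nonnegative Gram target of rank $r$ with mean squared error $O(r/(np_0))$, where $n$ is the number of nodes and $p_0$ is the least edge probability. This holds even at constant degree. For a fixed norm bound the rate is minimax optimal, so negative samples cannot improve it.

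## 1 Introduction

Skip-gram methods such as LINE [25] and node2vec [9] pull together the embeddings of similar nodes. To keep all nodes from merging, they use skip-gram negative sampling (SGNS) [20], which pushes random pairs apart. Negative samples also give the embeddings their statistical meaning. With them, the unconstrained optimal dot products form a shifted pointwise mutual information (PMI) matrix [15, 22].

Liu et al. [16] replace SGNS with a penalty on the column means of the embedding matrix. They argue that the two gradients agree when all dot products are large, and they report similar link-prediction accuracy at lower cost. Their analysis does not describe the embeddings that result. There is reason for doubt: the penalty sees only $d$ numbers, and it vanishes when the nodes are split evenly between two opposite points.

We show that the missing repulsion is already present in the data. The attraction loss $\ell(z)=\log(1+e^{-z})$ and the repulsion loss $\ell(-z)$ satisfy

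$$\ell(z)+z=\ell(-z).\tag{1}$$

The mean penalty adds a small multiple of the dot product $z$ to the loss of every pair. By (1), this converts an equal amount of expected attraction into repulsion. Edges that land on arbitrary pairs therefore act as negative samples, although the algorithm is never told which edges they are.

Two obstacles separate this identity from a learning guarantee. First, the cancellation holds only in expectation. In a sparse graph almost every pair has no edge and feels only a linear force. Second, the objective is nonconvex. Both become more serious when the penalty is weak, which is the regime in which the target is the PMI. The useful part of the loss is then tiny compared with the loss of a misplaced edge.

Our contributions are the following. Throughout, edge weights are independent and embedding norms are bounded.

1. **Section 3.** If no edge probability is below the penalty weight, the expected objective is exactly an SGNS loss. Every local minimizer nearly minimizes that loss globally once the degree and dimension are large constants (Theorem 1).
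2. **Section 4.1.** We bound the distance from every local minimizer to an explicit PMI-like matrix (Theorem 2). With context vectors, this gives consistency for every bounded graphon with integrable logarithm, at any diverging degree (Corollary 3).
3. **Sections 4.2 and 4.3.** With weight decay, and a dimension proportional to the rank for well-conditioned targets, every local minimizer recovers a nonnegative low-rank Gram target at the parametric rate (Theorem 4). For a fixed norm bound, the statistical rates of Theorems 2 and 4 are optimal among all estimators (Theorem 5).

## 2 Related Works

### 2.1 Guarantees for Skip-Gram Embeddings

Levy and Goldberg [15] and Qiu et al. [22] identify the matrix that SGNS factorizes when the dimension is unrestricted. Zhang and Tang [29] and Barot et al. [2] recover communities from spectral factorizations of such matrices. Davison and Austern [5] study minimizers of the sampled loss itself.

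The closest guarantee is due to Davison, Morgan and Ward [6]. For block models of average degree $D\gg\log n$, they show that norm-bounded *global* minimizers of the DeepWalk loss have mean squared Gram error $O_P(\sqrt{\max(\log n,d)/D})$. Their positive pairs come from random walks, whereas ours are independent. Our bounds use no negative samples, cover local minimizers, and contain no $\log n$.

### 2.2 Learning without Negative Samples

Dimension-contrastive methods regularize the covariance of the embeddings [1, 8]. Liu et al. [16] use only the mean. Identity (1) is well known in positive-unlabeled and weakly supervised classification, where it reduces part of a risk to a mean [7, 21].

Objectives whose reference term is linear also appear elsewhere. They belong to the Bregman family of density-ratio estimators [11]. They include interaction screening [27] and the centered exponential loss of Shah, Shah and Wornell [23], which our objective resembles when the penalty is weak. BigCLAM [28] obtains a linear non-edge term from a different link function. We show that the objective of [16] has this structure, and we analyze it as a nonconvex problem with a bounded number of observations per node.

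### 2.3 Low-Rank Estimation

Our treatment of local minima adapts the random tangent directions of Mei et al. [19] and the overparametrization analysis of McRae [18]. These works treat linear and least-squares objectives, respectively. We also use Grothendieck's inequality as in [10, 24], a Hadamard-product bound as in [4], and a Procrustes bound as in [26]. Rates of our form are familiar for likelihood-based estimators [3, 17]. The new point is that all local minimizers of a loss evaluated only on edges and column statistics attain them.

## 3 From Dimension Regularization Back to Node Repulsion

Table 1 collects the notation. A sum without limits runs over pairs $i<j$. The letters $c,C$ denote positive absolute constants that may change between occurrences. All proofs are in Appendix A.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $n,\ d$ | number of nodes and of dimensions |
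| $X,\ X_i,\ K$ | embedding matrix, its $i$th row, and $K=XX^T$ |
| $S_{ij},\ p_{ij}$ | weight of a positive pair, and its expectation |
| $\lambda,\ \pi$ | penalty weight and node weights, fixed and positive |
| $q_{ij}$ | $\lambda\pi_i\pi_j$, with total $Q=\sum q_{ij}$ |
| $\rho,\ \gamma$ | bound $\rho\ge1$ on $\lVert X_i\rVert^2$, and weight decay $\gamma\ge0$ |
| $\mathcal K$ | positive semidefinite matrices with diagonal at most $\rho$ |
| $\sigma$ | the sigmoid, so that $\ell(z)=-\log\sigma(z)$ |

### 3.1 The Objective

The weights $S_{ij}=S_{ji}\ge0$ are independent over pairs and have finite variance. They may be edge indicators, counts or deterministic numbers. We minimize

$$F(K)=\sum S_{ij}\,\ell(K_{ij})+\sum q_{ij}K_{ij}+\frac\gamma2\operatorname{tr}K\tag{2}$$

over $X\in\mathbb R^{n\times d}$ with $\|X_i\|^2\le\rho$. The middle term is the weighted dimension-mean regularizer of [16] with self-pairs removed:

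$$\sum q_{ij}K_{ij}=\frac\lambda2\Big(\|X^T\pi\|^2-\sum_{i=1}^n\pi_i^2\|X_i\|^2\Big).$$

A full gradient costs $O(d)$ operations per edge and per node. In the theorems, $\sup_X$ ranges over all local minimizers of (2).

We also consider the *two-matrix model*. Each node has an additional context vector $X'_i$ with $\|X_i'\|^2\le\rho$, the scores are $K_{ij}=X_i^TX'_j$, and sums run over ordered pairs $i\ne j$. Up to self-pairs, the regularizer is then $\lambda\langle X^T\pi,X'^T\pi\rangle$. In this model, $\mathcal K$ denotes the set of such score matrices in any dimension. Theorems 1 and 2 hold in both models.

### 3.2 An Exact Equivalence

When $p_{ij}\ge q_{ij}$ for all pairs, define

$$L_{SGNS}(K)=\sum(p_{ij}-q_{ij})\,\ell(K_{ij})+\sum q_{ij}\,\ell(-K_{ij}).$$

This is the expected SGNS loss with positive weights $p-q$ and $Q$ negative pairs drawn in proportion to $\pi_i\pi_j$.

**Theorem 1.** *Let $\gamma=0$, and suppose that $p_{ij}\ge q_{ij}$ for all pairs.*

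*(a) For every fixed embedding, of any norm, $\mathbb EF(K)=L_{SGNS}(K)$.*

*(b) Let $m=\sum p_{ij}$ and $v=\sum\operatorname{Var}S_{ij}$. If $d\ge3$, then*

$$\mathbb E\sup_X\Big[L_{SGNS}(K)-\min_{\mathcal K}L_{SGNS}\Big]\le C\Big(\rho\sqrt{nv}+\frac{\rho^2m}{d}\Big).$$

For edge indicators, $v\le m$. The excess loss per edge is then $O(\rho\sqrt{n/m}+\rho^2/d)$, measured against the best norm-bounded embedding in any dimension.

For example, take an *arbitrary* graph $G$ and add to each pair an extra edge with probability $q_{ij}$. Then $L_{SGNS}$ is the SGNS loss of $G$ itself. The algorithm attracts the added edges like all others, yet they serve as its negative samples.

Random walks can supply such pairs as well. On a connected graph, all expected co-occurrence weights are positive once the window reaches the diameter. For these deterministic weights and small enough $\lambda$, Theorem 1 applies with $v=0$.

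## 4 What Dimension Regularization Learns

### 4.1 Pointwise Mutual Information

When $p_{ij}>q_{ij}$, the expected loss $p_{ij}\ell(z)+q_{ij}z$ of a pair is minimized at $z=\log(p_{ij}/q_{ij}-1)$. To allow some pairs to be rare or impossible, we define the target by

$$\bar p_{ij}=\max(p_{ij},2q_{ij}),\qquad T_{ij}=\log\Big(\frac{\bar p_{ij}}{q_{ij}}-1\Big).$$

If $p_{ij}\ge2q_{ij}$, then

$$\Big|T_{ij}-\log\frac{p_{ij}}{\pi_i\pi_j}+\log\lambda\Big|\le\frac{2q_{ij}}{p_{ij}}.\tag{3}$$

When $\pi$ is proportional to the expected degrees, $\log(p_{ij}/\pi_i\pi_j)$ is the PMI up to a constant. A weak mean penalty thus has nearly the Levy–Goldberg target, with $\lambda$ in the role of the number of negative samples.

Let $\omega(t)=\min(t^2,|t|)$ and $\psi(t)=e^t-1-t$. Three quantities control the error:

$$\alpha=\min_{\Theta\in\mathcal K}\frac1Q\sum q_{ij}\,\psi(T_{ij}-\Theta_{ij}),\qquad
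\varepsilon=\frac1Q\sum(\bar p_{ij}-p_{ij}),\qquad
D=\frac{Q^2}{n\sum(q_{ij}/\bar p_{ij})^2\operatorname{Var}S_{ij}}.$$

Here $\alpha$ is the approximation error, $\varepsilon$ measures the shortage of weak ties, and $D$ is an effective degree. For edge indicators with uniform $\pi$ and $\varepsilon=0$, the degree $D$ is at least $(n-1)/2$ times the harmonic mean of the $p_{ij}$.

**Theorem 2.** *If $\gamma=0$ and $d\ge36\rho^2$, then*

$$\mathbb E\sup_X\frac1Q\sum q_{ij}\,\omega(K_{ij}-T_{ij})\le C\Big(\alpha+\rho\varepsilon+\frac{\rho}{\sqrt D}+\frac{\rho^2}{d}\Big).$$

This does not follow from Theorem 1. Dividing that bound by $Q$ gives a quantity that diverges as $\lambda\to0$, whereas $D$ does not depend on $\lambda$ once $\varepsilon=0$. The proof replaces the loss of each pair by a minorant whose slope is $O(q_{ij}/\bar p_{ij})$. The minorant concentrates at the right scale, and the discarded part pays for the error caused by nonconvexity.

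With context vectors, no assumption on rank or smoothness is needed.

**Corollary 3.** *Let $W:[0,1]^2\to(0,1]$ be symmetric and measurable, with $\int|\log W|<\infty$. Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1]$. Given these, link each pair independently with probability $a_nW(U_i,U_j)$, where $a_n\le1$ and $na_n\to\infty$.*

*For every $\delta>0$ there are $L,\rho,d_0$, depending only on $W$ and $\delta$, with the following property. The two-matrix model with $\pi=\vec1$, $\lambda=a_ne^{-L}$, $\gamma=0$ and $d\ge d_0$ satisfies*

$$\limsup_{n\to\infty}\ \mathbb E\sup_{X,X'}\frac1{n(n-1)}\sum_{i\ne j}\big|X_i^TX'_j-L-\log W(U_i,U_j)\big|\le\delta.$$

Integrability is also necessary. Without it, the expectation is infinite for all bounded embeddings.

### 4.2 Latent Positions

For low-rank targets we add weight decay, which is also a sum of penalties on single dimensions. The rate improves, and the $1/d$ term disappears.

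**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds in the one-matrix model. Let $S_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ and $q_{ij}=q$. Suppose that $p_{ij}\ge p_0\ge2q$ and that $D_0=np_0\ge1$. Let $\Theta=YY^T\in\mathcal K$, with $Y\in\mathbb R^{n\times r}$, satisfy*

$$Y^TY\succeq\frac n\kappa I\ \text{ for some }\kappa\ge1,\qquad|\Theta_{ij}-T_{ij}|\le\delta\le1\ \text{ for }i\ne j.$$

*If $d\ge C_0\rho^2\kappa$ and $\gamma=\tau nq$ with $\tau\ge C_0/\sqrt{D_0}$, then*

$$\mathbb E\sup_X\frac{\|K-\Theta\|_F^2}{n^2}\le C\rho^2(r\tau^2+\delta^2).$$

*Moreover, for each $X$ there is $O\in\mathbb R^{d\times r}$ with orthonormal columns such that $\|XO-Y\|_F^2/n\le2\kappa\|K-\Theta\|_F^2/n^2$.*

For well-conditioned positions of constant norm, $\kappa$ is of order $r$. Two cases are worth stating, both with $\tau=C_0/\sqrt{D_0}$.

- **Signal plus uniform noise.** Suppose $p_{ij}=q(1+e^{Y_i^TY_j})$ with nonnegative dot products. Then $\delta=0$, and the error is $O(\rho^2r/D_0)$.
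- **The inner-product model.** Suppose $p_{ij}=ae^{z_i^Tz_j}$ with $\|z_i\|^2\le B$. Take $p_0=ae^{-B}$, $L=1+\frac12\log D_0$, $q=p_0e^{-L}$ and $\rho=2B+L$. By (3), the matrix $\Theta_{ij}=z_i^Tz_j+B+L$ has $\delta\le2e^{-L}$. Its rank $r$ exceeds the latent dimension by at most one, and the error is $O((1+B+\log D_0)^2\,r/D_0)$.

The proof tests the second-order condition along directions built from the residual $Y-XO$. The possible suboptimality of a local minimizer is then proportional to its own error, and it can be absorbed.

### 4.3 Negative Samples Cannot Improve the Rates

**Theorem 5.** *Let $\rho=2$ and $0<q\le1/20$, and let $r$ be an integer with $1\le r\le\sqrt{nq}$. There is a finite family of matrices $\Theta\in\mathcal K$, of rank at most $r+1$ and with entries in $[0,2]$, with the following property. If $S_{ij}\sim\mathrm{Bernoulli}(q(1+e^{\Theta_{ij}}))$, then every estimator $\widehat K$, randomized or not, satisfies*

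$$\max_\Theta\ \mathbb E\,\binom n2^{-1}\sum\omega(\widehat K_{ij}-\Theta_{ij})\ge\frac{c\,r}{nq}.$$

On this family, $\alpha=\varepsilon=\delta=0$, and both $D$ and $D_0$ are of order $nq$. Since $\omega(t)\le t^2$, the lower bound matches Theorem 4. With $r=\lfloor\sqrt{nq}\rfloor$, it matches the $D^{-1/2}$ term of Theorem 2.

## 5 Discussion

**Broader applicability.** Theorem 1(a) holds for any encoder whose scores are dot products. The proofs of Theorems 1 and 2 do not use the product form of $q$. They therefore cover noise weights proportional to $\pi_i\pi'_j+\pi'_i\pi_j$, for which the regularizer is a dot product of two weighted means.

**Limitations.** Weak ties are needed. Suppose a graph has four components of equal size, $\pi$ is uniform and $\gamma=0$. Placing two components at $x$ and two at $-x$, with $\|x\|^2=\rho$, minimizes both sums in (2). This merges unrelated components for every $\lambda$ and $d$.

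Our guarantees concern local minimizers under a norm bound. We do not bound training time or analyze the periodic updates and the Adam optimizer used in [16]. Sampled random-walk counts are not independent, so only their expectations are covered. The optimality in Theorem 5 is in the worst case, and likelihood methods may do better on a particular model with very uneven edge probabilities. We report no experiments.

## 6 Conclusion

The dimension-mean regularizer does more than approximate repulsion near collapse. On graphs with enough independent weak ties, it reproduces negative sampling exactly in expectation. Under the stated conditions on norm and dimension, all of its local minimizers learn the log edge probabilities. For a fixed norm bound, no method improves on the resulting worst-case rates.

## A Proofs

### A.1 Lemmas

Define

$$\mathcal B(z,a)=\ell(z)-\ell(a)+\sigma(-a)(z-a)=\int_z^a\big(\sigma(-u)-\sigma(-a)\big)\,du\ \ge0.$$

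**Lemma 6.** *For all real $z$ and $a$,*

$$\frac{\ell''(a)}{2e}\,\omega(z-a)\le\mathcal B(z,a)\le\sigma(-a)\,\psi(a-z),\qquad\sigma(-z)\le e\big(\sigma(-a)+\mathcal B(z,a)\big).$$

*Proof.* We have $\ell''(z)=\sigma(z)\sigma(-z)$, and both $\log\sigma$ and $\log\ell''$ are 1-Lipschitz. Taylor's theorem gives the lower bound for $|z-a|\le1$, and convexity extends it to all $z$.

For the upper bound, $\sigma(-u)$ is at most $\sigma(-a)e^{a-u}$ when $u\le a$, and at least this quantity when $u\ge a$. Substitute this in the integral.

The last inequality is immediate for $z\ge a-1$. For $z<a-1$, restricting the integral to $[z,z+1]$ gives $\mathcal B(z,a)\ge\sigma(-z)/e-\sigma(-a)$. ∎

**Lemma 7.** *Let $d\ge3$, let $X$ be a local minimizer of (2), and let $\Theta=YY^T\in\mathcal K$. For any matrix $O$ of compatible size, let $E=Y-XO$. Put*

$$w_{ij}=\sigma(-K_{ij}),\qquad b_i=\gamma+\sum_{j\ne i}(S_{ij}w_{ij}+q_{ij}).$$

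*Then*

$$F(K)-F(\Theta)\le\frac{6\rho}{d}\sum_{i=1}^nb_i\|E_i\|^2.$$

*In particular, if $\gamma=0$, the choice $O=0$ gives*

$$F(K)-F(\Theta)\le\frac{12\rho^2}{d}\Big(\sum S_{ij}w_{ij}+Q\Big).\tag{4}$$

*Proof.* The active constraints have linearly independent gradients, so the first- and second-order necessary conditions hold [14, Chapter 12]. They give multipliers $\nu_i\ge0$ that vanish when $\|X_i\|^2<\rho$. Define $Z_{ij}=q_{ij}-S_{ij}w_{ij}$ for $i\ne j$, and $Z_{ii}=\gamma+\nu_i$. Then $ZX=0$, and

$$\langle Z,VV^T\rangle+\sum S_{ij}\,\ell''(K_{ij})\,(X_i^TV_j+X_j^TV_i)^2\ge0\tag{5}$$

whenever $V_i\perp X_i$ for all $i$.

If $\nu_i>0$, then $(ZK)_{ii}=0$ and $|K_{ij}|\le\rho=K_{ii}$ give $Z_{ii}\le b_i$. Otherwise $Z_{ii}=\gamma\le b_i$. In both cases, $\sum_j|Z_{ij}|\le2b_i$.

Let $u_i$ be a unit vector parallel to $X_i$, chosen arbitrarily if $X_i=0$. Take $V_i=(I-u_iu_i^T)GE_i$, where $G$ has independent standard Gaussian entries. Then

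$$\mathbb E_G\,V_i^TV_j=\big(d-2+(u_i^Tu_j)^2\big)E_i^TE_j,\qquad\mathbb E_G\,(X_i^TV_j)^2\le\rho\|E_j\|^2.$$

Average (5) over $G$. Using $\ell''(K_{ij})\le w_{ij}$ and $2|E_i^TE_j|\le\|E_i\|^2+\|E_j\|^2$, we get

$$0\le(d-2)\langle Z,EE^T\rangle+2(1+\rho)\sum_{i=1}^nb_i\|E_i\|^2.$$

Since $ZX=0$, we have $\langle Z,EE^T\rangle=\langle Z,\Theta-K\rangle$. Also $\nu_i(\Theta_{ii}-K_{ii})\le0$ for each $i$. Convexity of $F$ therefore gives $\langle Z,\Theta-K\rangle\le2(F(\Theta)-F(K))$. Finally, $(1+\rho)/(d-2)\le6\rho/d$. ∎

**Lemma 8.** *If each $g_{ij}$ is a deterministic $L_{ij}$-Lipschitz function, then*

$$\mathbb E\sup_{K\in\mathcal K}\Big|\sum(S_{ij}-p_{ij})\big(g_{ij}(K_{ij})-g_{ij}(0)\big)\Big|\le C\rho\Big(n\sum L_{ij}^2\operatorname{Var}S_{ij}\Big)^{1/2}.$$

*Proof.* Put $t_{ij}=L_{ij}|S_{ij}-p_{ij}|$, and let $\epsilon_{ij}$ be independent random signs. Symmetrization and the contraction principle [13, Theorem 4.12] bound the left side by $4\,\mathbb E\sup_{\mathcal K}|\sum\epsilon_{ij}t_{ij}K_{ij}|$. By Grothendieck's inequality, this supremum is at most

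$$2\rho\max_{x,y\in\{\pm1\}^n}\sum\epsilon_{ij}t_{ij}x_iy_j.$$

Given $S$, the maximum is over $4^n$ sub-Gaussian variables with variance proxy $\sum t_{ij}^2$. Its conditional mean is at most $C(n\sum t_{ij}^2)^{1/2}$. Jensen's inequality completes the proof. ∎

The two-matrix model is the one-matrix model on $2n$ nodes, with $S=q=0$ on unused pairs. Lemma 7 applies to it unchanged, because its proof uses only $S,q\ge0$. Lemma 8 applies separately to the ordered pairs with $i<j$ and those with $i>j$. The next two proofs therefore cover both models.

### A.2 Proof for Theorem 1

Part (a) follows from (1), since $p\,\ell(z)+qz=(p-q)\ell(z)+q\,\ell(-z)$.

For (b), let $\Theta$ minimize $L_{SGNS}$ over $\mathcal K$. By (a), $L_{SGNS}(K)-L_{SGNS}(\Theta)$ exceeds $F(K)-F(\Theta)$ by at most twice the supremum in Lemma 8, taken with $g_{ij}=\ell$ and $L_{ij}=1$. By (4),

$$F(K)-F(\Theta)\le\frac{12\rho^2}{d}\Big(\sum S_{ij}+Q\Big).$$

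Take expectations and use $Q\le m$. ∎

### A.3 Proof for Theorem 2

Put $s_{ij}=q_{ij}/\bar p_{ij}=\sigma(-T_{ij})\le1/2$. Let $\tilde\ell_{ij}$ equal $\ell$ on $[T_{ij}-1,\infty)$, and continue it to the left by its tangent line. This function is convex, is at most $\ell$, and is $es_{ij}$-Lipschitz. For $z<T_{ij}-1$ we have $\ell(z)-\tilde\ell_{ij}(z)=\mathcal B(z,T_{ij}-1)$. Lemma 6 therefore gives, for all $z$,

$$\sigma(-z)\le e^2s_{ij}+e\big(\ell(z)-\tilde\ell_{ij}(z)\big).$$

*Nonconvexity.* Let $\tilde F$ be $F$ with $\tilde\ell_{ij}$ in place of $\ell$, and put $J=F(K)-\tilde F(K)\ge0$. Let $\Theta$ attain $\alpha$, and set $\eta=12\rho^2/d\le1/3$. By (4),

$$\tilde F(K)+J\le F(\Theta)+\eta\Big(e^2\sum S_{ij}s_{ij}+eJ+Q\Big).$$

Since $\eta e<1$, we may drop $J$ from both sides. The remaining right side does not depend on $X$, and $\mathbb E\sum S_{ij}s_{ij}\le Q$. Hence

$$\mathbb E\sup_X\tilde F(K)\le\mathbb EF(\Theta)+C\eta Q.\tag{6}$$

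*Sampling.* Let $H(K)=\sum[\bar p_{ij}\tilde\ell_{ij}(K_{ij})+q_{ij}K_{ij}]$. Then

$$H(K)-\tilde F(K)=\sum(\bar p_{ij}-p_{ij})\tilde\ell_{ij}(K_{ij})+\sum(p_{ij}-S_{ij})\tilde\ell_{ij}(K_{ij}).$$

The first sum is at most $2\rho\varepsilon Q$, because $\ell\le2\rho$ on $[-\rho,\rho]$. The second sum has mean zero at $K=0$, so Lemma 8 bounds its expected supremum by $C\rho Q/\sqrt D$.

*Approximation.* For every $z$,

$$\bar p_{ij}\ell(z)+q_{ij}z=\bar p_{ij}\ell(T_{ij})+q_{ij}T_{ij}+\bar p_{ij}\mathcal B(z,T_{ij}).\tag{7}$$

Since $p\le\bar p$, the upper bound in Lemma 6 gives $\mathbb EF(\Theta)\le H(T)+\alpha Q$. Combining this with (6) and the sampling bound,

$$\mathbb E\sup_X\,[H(K)-H(T)]\le CQ\big(\alpha+\rho\varepsilon+\rho/\sqrt D+\eta\big).$$

*Curvature.* We have $\bar p_{ij}\ell''(T_{ij})=q_{ij}(1-s_{ij})\ge q_{ij}/2$. By (7) and Lemma 6, the $ij$ term of $H(K)-H(T)$ is at least $q_{ij}\,\omega(K_{ij}-T_{ij})/(4e)$ when $|K_{ij}-T_{ij}|\le1$. The term is convex in $K_{ij}$ and vanishes at $T_{ij}$, so the bound holds for all $K_{ij}$. Summing over pairs finishes the proof. ∎

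### A.4 Proof for Corollary 3

Write $M=\log W\le0$, and fix $\zeta>0$. We first find a step function $M'$ on a finite grid with $\int\psi(M-M')<\zeta$. Since $\psi(t)\le|t|$ for $t\le0$, the truncation $\max(M,-B)$ satisfies this inequality for large $B$. The truncation is an almost-everywhere limit of step functions with values in $[-B,0]$. Dominated convergence then provides $M'$.

For $L\ge1$, the target is $T_{ij}=L+M_L(U_i,U_j)$, where

$$M_L=\log\big(\max(W,2e^{-L})-e^{-L}\big).$$

We have $M-\log2\le M_L\le0$, and $M_L\to M$ pointwise as $L\to\infty$. By dominated convergence, $\int|M_L-M|<\zeta$ and $\int\psi(M_L-M')<\zeta$ for large $L$.

The step function factors as $M'(u,v)=x(u)^Ty(v)$, with squared norms at most some $\rho_0$. Append the coordinate $\sqrt L$ to both vectors. This shows that the matrix $L+M'(U_i,U_j)$ lies in $\mathcal K$ for $\rho=\rho_0+L$. Thus $\mathbb E\alpha<\zeta$.

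Next, $\mathbb E\varepsilon\le2\Pr(W(U_1,U_2)<2e^{-L})$. This is $o(1/L)$, because $M$ is integrable. Fix $L$ so large that $\rho\,\mathbb E\varepsilon<\zeta$ as well, and then take $d_0\ge\rho^2\max(36,1/\zeta)$. Finally, $s_{ij}^2\operatorname{Var}S_{ij}\le q_{ij}$, so $D\ge Q/n\to\infty$.

Apply Theorem 2 conditionally on the $U_i$. The expected worst-case average of $\omega(K_{ij}-T_{ij})$ has limit superior at most $C\zeta$. Since $|t|\le\omega(t)+\sqrt{\omega(t)}$, Jensen's inequality and $\int|M_L-M|<\zeta$ bound the quantity in the corollary by $C(\zeta+\sqrt\zeta)$. Choose $\zeta$ small enough. ∎

### A.5 Proof for Theorem 4

#### A.5.1 Lemmas for the Proof of Theorem 4

**Lemma 9.** *If $d\ge r$ and $Y^TY\succeq(n/\kappa)I$, then some $O\in\mathbb R^{d\times r}$ with orthonormal columns satisfies*

$$\|Y-XO\|_F^2\le\frac{2\kappa}n\|XX^T-YY^T\|_F^2.$$

*Proof.* Take a polar decomposition $X^TY=OH$ with $H\succeq0$. Put $A=XO$ and $A_\perp=X(I-OO^T)$. Then $A^TY=H$, $A_\perp^TY=0$ and $XX^T=AA^T+A_\perp A_\perp^T$. It follows that $\langle AA^T-YY^T,A_\perp A_\perp^T\rangle\ge0$, and so $\|XX^T-YY^T\|_F\ge\|AA^T-YY^T\|_F$.

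Let $E=Y-A$ and $N=Y+A$. The matrix $E^TN$ is symmetric, and $N^TN\succeq Y^TY$. Hence

$$\|YY^T-AA^T\|_F^2=\tfrac14\|NE^T+EN^T\|_F^2=\tfrac12\operatorname{tr}(N^TN\,E^TE)+\tfrac12\|E^TN\|_F^2\ge\frac n{2\kappa}\|E\|_F^2.\qquad∎$$

We use the following case of the regularization theorem of Le, Levina and Vershynin [12]. Let $A$ be the adjacency matrix of a graph with independent edges of probability at most $D'/n$. With probability at least $1-1/n$, the following holds for every set of at most $10n/D'$ nodes. If deleting the edges at those nodes leaves a matrix $A'$ with degrees at most $2D'$, then $\|A'-\mathbb EA\|_{op}\le C\sqrt{D'}$.

Below, $\|\cdot\|_*$ is the nuclear norm.

**Lemma 10.** *In the setting of Theorem 4, fix numbers $0\le\beta_{ij}\le1/p_{ij}$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le Cn^2/D_0$ such that every symmetric matrix $M$ satisfies*

$$\Big|\sum(S_{ij}-p_{ij})\beta_{ij}M_{ij}\Big|\le\frac{Cn}{\sqrt{D_0}}\|M\|_*+\xi\max_{i,j}|M_{ij}|.$$

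*Proof.* First take $A$ as above, with $1\le D'\le n$. Call a node heavy if its degree exceeds $2D'$. By Chernoff's bound, each node is heavy with probability at most $e^{-D'/3}$. By Cauchy–Schwarz, the total degree $h$ of the heavy nodes satisfies $\mathbb Eh\le\sqrt2\,nD'e^{-D'/6}\le Cn$.

Delete the edges at heavy nodes to obtain $A'$. By Markov's inequality and the cited theorem, $\|A'-\mathbb EA\|_{op}\le C\sqrt{D'}$ outside an event $\Omega$ of probability at most $D'e^{-D'/3}/10+1/n\le C/D'$. The absolute entries of $A-A'$ always sum to at most $2h$, and those of $A'-\mathbb EA$ to at most $3nD'$. Thus

$$|\langle A-\mathbb EA,M\rangle|\le C\sqrt{D'}\,\|M\|_*+\big(2h+3nD'\mathbf 1_\Omega\big)\max_{i,j}|M_{ij}|,\tag{8}$$

and the factor in parentheses has mean at most $Cn$.

For $t\in(0,1)$, apply (8) to $A_{ij}=S_{ij}\mathbf 1\{p_0\beta_{ij}>t\}$. The retained pairs have $p_{ij}<p_0/t$, so we may take $D'=\min(n,D_0/t)$. Integrate over $t$, using $p_0\beta_{ij}\le1$ and $\int_0^1t^{-1/2}dt=2$. Then divide by $p_0=D_0/n$. ∎

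#### A.5.2 Proof for Theorem 4

We may assume that $\tau\le1$, since the error never exceeds $4\rho^2$. Taking the trace of $Y^TY$ gives $r\le\rho\kappa\le d$. Lemma 9 therefore applies and proves the last assertion of the theorem.

Put

$$\Delta=K-\Theta,\qquad\theta_{ij}=\sigma(-\Theta_{ij}),\qquad\mathcal B_{ij}=\mathcal B(K_{ij},\Theta_{ij}),\qquad J=\frac1q\sum S_{ij}\mathcal B_{ij}.$$

Since $\sigma(-T_{ij})=q/p_{ij}$, we have $e^{-\delta}\le p_{ij}\theta_{ij}/q\le e^\delta$. Expanding $F$ gives

$$\frac{F(K)-F(\Theta)}q=J+\sum\Big(1-\frac{S_{ij}\theta_{ij}}q\Big)\Delta_{ij}+\frac{\tau n}2\operatorname{tr}\Delta.\tag{9}$$

Let $a_i=\sum_{j\ne i}S_{ij}/p_{ij}$. Its mean is at most $n$ and its variance is at most $n/p_0$, so $\mathbb E(a_i-2n)_+\le1/p_0$. Let $\xi$ be the sum of four terms: $n$, the quantity $\sum_{i=1}^n(a_i-2n)_+$, and the variables of Lemma 10 for $\beta_{ij}=1/p_{ij}$ and for $\beta_{ij}=\theta_{ij}/(eq)$. Then $\xi$ does not depend on $X$, and $\mathbb E\xi\le Cn^2/D_0$. Write

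$$\Lambda=\frac n{\sqrt{D_0}}\|\Delta\|_*+\rho\,\xi.$$

The constants in (10)–(13) do not depend on $C_0$.

*Curvature.* We have $\ell''(\Theta_{ij})\ge q/(2ep_{ij})$ and $|\Delta_{ij}|\le2\rho$. Lemma 6 gives $J\ge(c/\rho)\sum S_{ij}\Delta_{ij}^2/p_{ij}$.

For $G\in\mathcal K$ and any vector $z$, the Hadamard product $G\circ zz^T$ is positive semidefinite with trace at most $\rho\|z\|^2$. Apply this to the eigenvectors of $\Delta$, with $G=K$ and with $G=\Theta$. The result is $\|\Delta\circ\Delta\|_*\le2\rho\|\Delta\|_*$. Also, $2\sum\Delta_{ij}^2\ge\|\Delta\|_F^2-n\rho^2$. Lemma 10 with $M=\Delta\circ\Delta$ now yields

$$J\ge\frac{c_1}\rho\|\Delta\|_F^2-C\Lambda\tag{10}$$

for an absolute constant $c_1>0$.

*Linear term.* Since $|1-p_{ij}\theta_{ij}/q|\le2\delta$, Lemma 10 with $M=\Delta$ gives

$$\Big|\sum\Big(1-\frac{S_{ij}\theta_{ij}}q\Big)\Delta_{ij}\Big|\le2\delta n\|\Delta\|_F+C\Lambda.\tag{11}$$

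*Weight decay.* The quadratic form of $\Delta$ is nonnegative on the kernel of $Y^T$. Thus $\Delta$ has at most $r$ negative eigenvalues, and

$$\operatorname{tr}\Delta\ge\|\Delta\|_*-2\sqrt r\,\|\Delta\|_F.\tag{12}$$

*Nonconvexity.* Apply Lemma 7 with $O$ from Lemma 9. Then $\|E_i\|^2\le4\rho$ and $n\|E\|_F^2\le2\kappa\|\Delta\|_F^2$. Lemma 6 gives $w_{ij}\le e^2q/p_{ij}+e\mathcal B_{ij}$, so

$$\frac{b_i}q\le Cn+e^2(a_i-2n)_++\frac eq\sum_{j\ne i}S_{ij}\mathcal B_{ij}.$$

Consequently $q^{-1}\sum_{i=1}^nb_i\|E_i\|^2\le C\kappa\|\Delta\|_F^2+C\rho(\xi+J)$. Since $d\ge C_0\rho^2\kappa$ and $\kappa\ge1$,

$$\frac{F(K)-F(\Theta)}q\le\frac C{C_0}\Big(\frac{\|\Delta\|_F^2}\rho+\xi+J\Big).\tag{13}$$

*Conclusion.* Take $C_0$ so large that the factor $C/C_0$ in (13) is at most $\min(1/2,c_1/4)$. Combining (9)–(13) gives

$$\frac{c_1}{4\rho}\|\Delta\|_F^2+\frac{\tau n}2\|\Delta\|_*\le n(\tau\sqrt r+2\delta)\|\Delta\|_F+\frac{Cn}{\sqrt{D_0}}\|\Delta\|_*+C\rho\,\xi.$$

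Because $\tau\ge C_0/\sqrt{D_0}$, the nuclear-norm term on the left dominates the one on the right when $C_0$ is large. Solving the remaining quadratic inequality gives

$$\|\Delta\|_F^2\le C\rho^2\big(n^2(r\tau^2+\delta^2)+\xi\big)$$

for all local minimizers simultaneously. Finally, $\mathbb E\xi\le Cn^2/D_0\le Cn^2\tau^2$. ∎

### A.6 Proof for Theorem 5

We use Assouad's method. Let $b=r/(30\sqrt{nq})\le1$. Give each of the first $\lfloor n/2\rfloor$ nodes a sign vector $\epsilon_i\in\{\pm1\}^r$, and set

$$Y_i=\big(\sqrt{2-b},\ \sqrt{b/r}\,\epsilon_i\big).$$

Split the other nodes into $r$ groups of size at most $n/r$, which is possible because $n\ge20r^2$. For a node $j$ in group $g$, set $Y_j=(\sqrt{2-b},\ \sqrt b\,\mathbf e_g)$, where $\mathbf e_g$ is a standard basis vector. Then $\Theta=YY^T$ has the stated properties, and all edge probabilities lie in $[2q,9q]$.

Flipping one sign $\epsilon_{ig}$ changes $\Theta$ by $2b/\sqrt r$ on at most $n/r$ pairs, and by $2b/r$ on at most $n$ other pairs. The squared changes sum to at most $8nb^2/r^2$. The Kullback–Leibler divergence between Bernoulli laws with parameters $p,p'\in[2q,9q]$ is at most $(p-p')^2/(p'(1-p'))\le(p-p')^2/q$. The divergence between the two graph distributions is therefore at most

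$$e^4q\cdot\frac{8nb^2}{r^2}=\frac{8e^4}{900}<\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Now draw all signs uniformly. Fix a node $i$ in the first half and a node $j$ in group $g$. Given the other signs, $\Theta_{ij}$ takes two values at distance $2b/\sqrt r$. Any estimator thus errs by at least $b/\sqrt r$ with probability at least $1/4$. Such pairs make up at least half of all pairs. The risk, averaged over the signs, is at least $b^2/(8r)=r/(7200\,nq)$. ∎
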